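# THE PRICE OF MONOTONE ADAPTIVE ESTIMATION OF A LOCATION PARAMETER

Claude

*Autonomous unpublished manuscript*

A translation equivariant estimator is called monotone if raising an observation never lowers the estimate. We ask how many observations one monotone estimator needs in order to match, for every symmetric distribution and at a fixed confidence level, the best monotone estimator designed for that distribution. In the worst case the sample size must be multiplied by a factor of exact order $(\log n)^{2/3}$. An explicit estimator based on order statistics attains this order. A factor $b_n$ is compatible with asymptotic efficiency at all symmetric log-concave densities of finite information if and only if $b_n/(\log n)^{2/3}\to\infty$.

*Key words and phrases.* Adaptive estimates, location, monotonicity, order statistics, asymptotic efficiency.

## 1. Introduction

Let $X_i=\theta+Z_i$, $1\le i\le n$, where the $Z_i$ are i.i.d. with an unknown distribution function $F$ that is symmetric about $0$. Call an estimator $T$ *monotone* if it is nondecreasing in each observation and $T(x+t)=T(x)+t$ for all real $t$. The mean, the median, the Hodges–Lehmann estimator and all convex combinations of order statistics are monotone. Both properties are among the requirements that Bickel and Lehmann [3] place on a measure of location. We determine how well a monotone estimator can adapt to $F$.

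The question is suggested by the estimator of Sacks [11]. It is a linear combination of order statistics whose weights estimate a multiple of $-h''h$, where $f$ is the density and $h=f\circ F^{-1}$. The ideal weights are nonnegative only when $f$ is log-concave. Even then, the actual weights are computed from spacings, so nothing makes the estimate rise with the data. A short spacing signals an informative part of the sample, but it can be produced by moving observations in either direction. A monotone estimator is therefore limited in the use it can make of such a signal.

Stein [14], van Eeden [16], Beran [2], Sacks [11], Stone [15] and Laha [10] treat adaptation for fixed $F$ as $n\to\infty$. Feng, Kao, Xu and Samworth [7] find the convex loss of least asymptotic variance for a given density, and attain that variance with a loss chosen from the data. Their benchmark is a monotone estimator, and theirs is the asymptotic work closest to this paper.

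For finite samples, Compton and Valiant [5] attain the two-point testing rate up to logarithmic factors for mixtures of a bounded number of symmetric log-concave densities with a common center. They also show that this is impossible over all symmetric unimodal densities. Wang and Gao [17] remove the logarithms for symmetric log-concave densities, using order statistics with data-dependent weights. None of these papers requires the adaptive estimator to be monotone. Here the estimator and its competitors are both monotone, and $F$ is only assumed symmetric.

Fix $0<\alpha<1$. Probabilities $P_F$ are computed at $\theta=0$. For $\delta\ge0$, let $N(F,\delta)\le\infty$ be the least $N$ for which some monotone estimator $T$ based on $N$ observations satisfies $P_F[|T|>\delta]\le\alpha$. This $T$ may depend on $F$ and $\delta$. The *price* of an estimator $T_n$ based on $n$ observations is

$$b(T_n)=\sup\{\,n/N(F,\delta):\ F\text{ symmetric},\ \delta\ge0,\ P_F[|T_n|>\delta]>\alpha\,\}.\tag{1.1}$$

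Thus, whatever $F$ is, $T_n$ is as accurate as every monotone estimator that uses fewer than $n/b(T_n)$ observations.

To define our estimator, let $x_{(1)}\le\dots\le x_{(n)}$ be the ordered coordinates of $x\in\mathbb R^n$, $n\ge2$. Put $m=\lceil\log_2n\rceil$ and $B_j=\{i:2^{j-1}\le i\le\min(2^j,n)\}$ for $1\le j\le m$. With $g(y)=y+y|y|$, let

$$S_x(i)=\sum_{a=1}^i\operatorname{sgn}\big(x_{(n+1-a)}+x_{(i+1-a)}\big),\qquad M_j(x)=2^{-j/2}\max_{i\in B_j}S_x(i),\tag{1.2}$$

$$D(x)=\sum_{j=1}^m\big[g(M_j(x))-g(M_j(-x))\big].\tag{1.3}$$

The function $D$ is odd, scale invariant and nondecreasing, and it is positive when all $x_i$ are positive. Hence

$$\hat\theta_n=\tfrac12\sup\{t:D(X-t)>0\}+\tfrac12\inf\{t:D(X-t)<0\}\tag{1.4}$$

is monotone and affine equivariant. It does not depend on $\alpha$.

**THEOREM 1.** *There are positive constants $c_\alpha,C_\alpha,n_\alpha$, depending only on $\alpha$, with the following properties.*

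(a) *$b(\hat\theta_n)\le C_\alpha(\log n)^{2/3}$ for all $n\ge2$.*

(b) *If $n\ge n_\alpha$, every monotone $T_n$ has $b(T_n)\ge c_\alpha(\log n)^{2/3}$. In fact there is a symmetric $F$, depending on $T_n$, such that*

$$N(F,0)\le \frac{n}{c_\alpha(\log n)^{2/3}}\qquad\text{and}\qquad P_F\big[|T_n|>c_\alpha n^{-1/2}\big]>\alpha .$$

In (b) the competitor finds $\theta$ exactly, with probability at least $1-\alpha$. Allowing $T_n$ a multiple of the competitor's error would therefore not lower the price. The distributions used in (b) are not unimodal, and we claim no lower bound for unimodal classes.

Call $\{T_n\}$ *efficient at $F$* if $n^{1/2}(T_n-\theta)$ converges in law to $N(0,1/I)$, where $I$ is the Fisher information of $F$.

**THEOREM 2.** *For a positive sequence $\{b_n\}$ the following are equivalent.*

(i) *$b_n/(\log n)^{2/3}\to\infty$.*

(ii) *Some sequence of monotone estimators, with $b(T_n)\le b_n$ for all large $n$, is efficient at the standard normal distribution.*

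(iii) *Some such sequence is efficient at every symmetric log-concave density with finite Fisher information.*

In particular, no monotone sequence is both efficient at the normal and of the least possible order of price.

The exponent can be explained as follows. The ranks of the $|Z_i|$ fall into $m$ dyadic blocks. Suppose that the $j$th block contains a tight cluster of $a2^{j/2}$ observations, with $a$ small. An estimator that knows where the clusters are gains information of order $a^2$ from each. A monotone statistic of unit variance that does not know where they are can be moved by only about $a^3$ per cluster. The total movement $ma^3$ exceeds the noise $m^{1/2}$ when the information $ma^2$ reaches $m^{2/3}$.

Section 2 lists the facts that we need. Theorem 1 is proved in Section 3. Lemmas 1–3 give part (a), and Lemmas 4–6 give part (b). The central step is Lemma 4, which establishes the bound $a^3$ for all monotone statistics at once. Theorem 2 is proved in Section 4.

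## 2. Preliminaries

We take $\theta=0$. The letters $c,C$ denote positive absolute constants whose values may change. The standard normal distribution function is $\Phi$, and its density is $\gamma$.

A monotone estimator satisfies

$$|T(x)-T(y)|\le\max_i|x_i-y_i|.\tag{2.1}$$

Let $F_\varepsilon$ be the convolution of $F$ with a smooth symmetric density on $[-\varepsilon,\varepsilon]$. By (2.1), $N(F_\varepsilon,\delta+\varepsilon)\le N(F,\delta)$ and $P_{F_\varepsilon}[|T_n|>\delta+\varepsilon]\ge P_F[|T_n|>\delta+2\varepsilon]$. So for monotone $T_n$ the supremum (1.1) is unchanged if we require $\delta>0$ and require $F$ to have a smooth density.

Suppose the $|x_i|$ are distinct and nonzero, and that $p$ of the $i$ coordinates largest in absolute value are positive. Then the $a$th term of $S_x(i)$ is $1$ for $a\le p$ and $-1$ for $a>p$. Thus $S_x(i)$ is the sum of the signs of these $i$ coordinates. This is the process behind Butler's test of symmetry [4]. For continuous $F$, $S_Z$ is a simple symmetric random walk, independent of the ordered absolute values $\rho_1>\dots>\rho_n$ of the $Z_i$.

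For such a walk and $v>0$, the reflection principle and Kolmogorov's inequality give

$$P\big[\max_{i\le l}S(i)\le v\big]\ge c\min(1,vl^{-1/2}),\qquad P\big[\max_{i\le l}|S(i)|>v\big]\le l/v^2.\tag{2.2}$$

The function $g$ satisfies

$$g(y+v)-g(y)\ge v+v^2/2\qquad(v\ge0).\tag{2.3}$$

For continuous $F$,

$$ED(Z)=0,\qquad ED(Z)^2\le Cm.\tag{2.4}$$

To see the second relation, resample the $i$th sign. This changes $M_j$ by at most $2^{1-j/2}$, and only if $2^j\ge i$. Since $EM_j^2\le4$ and $|g(y)-g(y')|\le|y-y'|(1+|y|+|y'|)$, the change in $D$ has second moment at most $C/i$. By the Efron–Stein inequality [13], the variance is at most half the sum of these second moments.

Let $x$ be a random walk with standard normal steps $\xi_i$. For a fixed path $\varphi$ with $\varphi(0)=0$, write $\langle\varphi\rangle=\sum_i(\varphi(i)-\varphi(i-1))\xi_i$. If $\Psi$ is bounded, Borel and nondecreasing in each $x(i)$, then

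$$E[\Psi(x)\langle\varphi\rangle]=\frac{d}{ds}E\Psi(x+s\varphi)\Big|_{s=0}\ge0\qquad\text{whenever }\varphi\ge0.\tag{2.5}$$

Finally we use two approximations in total variation.

(2.6) Any $k\le n/2$ of the $n+1$ spacings of a uniform sample, multiplied by $n+1$, have a joint law within $Ck/n$ of that of independent standard exponentials [6].

(2.7) The law of a sum of $\ell$ independent standard exponentials is within $C\ell^{-1/2}$ of $N(\ell,\ell)$ [12].

## 3. Proof of Theorem 1

For part (a) we may assume that $F$ is continuous and $\delta>0$. With Section 4 in view we prove slightly more. For $\kappa\ge1$ let

$$\underline\theta=\sup\{t:D(X-t)>\kappa m^{1/2}\},\qquad\overline\theta=\inf\{t:D(X-t)<-\kappa m^{1/2}\},\tag{3.1}$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Then $\underline\theta\le\hat\theta_n\le\overline\theta$.

Let $w_j$ be the largest value of $i'-i$ over pairs $i<i'$ in $B_j$ with $\rho_{i+1}-\rho_{i'}\le\delta$. Put $a_j=2^{-j/2}w_j$ and $A=\sum_1^ma_j^2$.

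**LEMMA 1.** $P[D(Z+\delta)\le\kappa m^{1/2}\mid\rho]\le C\kappa m^{2/3}/A$.

PROOF. Everything is conditional on $\rho$. We may assume $A\ge C_0\kappa m^{2/3}$ for a large absolute constant $C_0$. The indices with $w_j<128$ contribute at most $128^2\le A/2$ to $A$, and we discard them.

Fix a remaining $j$ and a pair $i<i'$ attaining $w=w_j$, and write $S=S_Z$. Let $p_0$ be the number of plus signs among the ranks $1,\dots,i$, and $p$ the number among $i+1,\dots,i'$. For $a\le p_0+p$ we have $Z_{(n+1-a)}\ge\rho_{i'}$ and $Z_{(i+p+1-a)}\ge-\rho_{i+1}$. So the first $p_0+p$ terms of $S_{Z+\delta}(i+p)$ equal $1$, and

$$S_{Z+\delta}(i+p)\ge S(i)+p.\tag{3.2}$$

Let $E_j$ be the event that, for $l\in B_j$,

$$S(l)-S(i)\le \tfrac w8\ \ (l\le i),\qquad|S(l)-S(i)|\le \tfrac w8\ \ (i\le l\le i'),\qquad S(l)-S(i')\le \tfrac w8\ \ (l\ge i').$$

The three conditions involve disjoint sets of signs, and so do the events $E_j$ for different $j$. The middle condition has probability at least $1-64/w\ge\frac12$. By (2.2),

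$$P(E_j)\ge c\min(1,a_j^2),\qquad1-P(E_j)\le64/a_j^2.\tag{3.3}$$

On $E_j$ we have $\max_{B_j}S\le S(i)+w/4$ and $p\ge7w/16$. Since $i+p\in B_j$, (3.2) gives $M_j(Z+\delta)\ge M_j(Z)+a_j/8$. No term of $D$ decreases under the shift, so (2.3) yields

$$D(Z+\delta)\ge D(Z)+V/128,\qquad V=\sum(a_j+a_j^2)1_{E_j}.$$

Let $\mu=EV$. By (3.3), $\operatorname{Var}V\le128\mu$ and $\mu\ge c\sum\min(a_j^3,a_j^2)$. Either the terms with $a_j>1$ or those with $a_j\le1$ contribute at least $A/4$ to $\sum a_j^2$. Using Hölder's inequality in the second case, we get

$$\mu\ge c\min(A,\ A^{3/2}m^{-1/2})\ge cAm^{-1/6}.$$

For $C_0$ large this gives $\mu/128\ge2\kappa m^{1/2}$. By (2.4) and Chebyshev's inequality, the probability in the lemma is at most $C(m+\mu)/\mu^2\le Cm^{1/2}/\mu\le Cm^{2/3}/A$. ∎

Let $Q=F^{-1}$ and $J_j=(2^{-j-1},2^{-j}]$ for $j\ge1$. With $|\cdot|$ denoting length, define

$$p_j=\sup_y\big|\{t\in J_j:y\le Q(t)\le y+\delta\}\big|,\qquad H=\sum_{j\ge1}2^jp_j^2.\tag{3.4}$$

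Then $0<p_j\le2^{-j-1}$ and $0<H\le\frac14$. For smooth positive $h$ and small $\delta$, $p_j$ is about $\delta\max_{J_j}h$. A related sum of dyadic quantile gaps is used in [17] for log-concave densities.

**LEMMA 2.** $P[A<cnH]\le C/(nH)$.

PROOF. We may assume $nH\ge2$. Let $\mathcal J=\{j:2^{-j}\ge H\}$. The other indices contribute at most $H/2$ to $H$, and $\sum_{\mathcal J}2^j\le2/H$.

The variables $Y_i=F(-|Z_i|)$ are uniform on $(0,\frac12)$, and $|Z_i|=-Q(Y_i)$ almost surely. Let $n_j$ be the number of $Y_i\le2^{-j}$. By Chebyshev's inequality, outside an event of probability $C/(nH)$,

$$n_{j+1}\ge n2^{-j-1}\quad\text{and}\quad n_j\le n2^{2-j}\qquad\text{for all }j\in\mathcal J.\tag{3.5}$$

Choose a subinterval of $J_j$ of length $p_j/2$ on which $Q$ varies by at most $\delta$. The number $W_j$ of $Y_i$ in it is binomial $(n,p_j)$. By the inequalities of Chebyshev and Cauchy–Schwarz,

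$$E\sum_{\mathcal J}2^jp_j^2\,1\{W_j<np_j/2\}\le\frac4n\sum_{\mathcal J}2^jp_j\le\frac6n.$$

Outside an event of probability $24/(nH)$, the sum on the left is at most $H/4$, and then

$$\sum_{\mathcal J}2^jW_j^2\ge n^2H/16.\tag{3.6}$$

Under (3.5), the observations counted by $W_j$ have consecutive ranks in $(n2^{-j-1},n2^{2-j}]$. This range meets at most four of the ranges $(2^{l-1},2^l]$. So $w_l\ge W_j/4$ for some $l$ with $n2^{-j-1}<2^l<n2^{3-j}$. Each $l$ arises from at most four values of $j$. Hence $A\ge cn^{-1}\sum_{\mathcal J}2^jW_j^2$, and (3.6) finishes the proof. ∎

**LEMMA 3.** *Every monotone $T$ based on $N$ observations satisfies $P_F[|T|\le\delta]\le C(NH)^{1/2}$.*

PROOF. Let $C_1$ be a large absolute constant. We may assume $NH\le1/(16C_1)$. Choose $\tau=2^{-k}$ with $C_1H\le\tau<2C_1H$. Then

$$2^jp_j\le(2^jH)^{1/2}\le(2/C_1)^{1/2}\qquad(j\le k+1).\tag{3.7}$$

Put $p_0=v_0=0$ and $v_j=7\max(p_{j-1},p_j,p_{j+1})$ for $1\le j\le k$. For $C_1$ large, $v_j<2^{-j-2}$.

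Suppose $\min(t,1-t)\in J_j$ with $j\le k$. Then $[t,t+v_j]$ is covered by two intervals chosen from $J_{j-1},J_j,J_{j+1}$ and their reflections about $\frac12$ (omitting $J_0$). In each of the two, the set where $Q(t)\le Q\le Q(t)+3\delta$ has length at most $3v_j/7$. Therefore

$$Q(t+v_j)>Q(t)+3\delta.\tag{3.8}$$

Let $\omega$ be symmetric about $\frac12$, with $\omega(0)=0$ and $\omega(2^{-j})=v_{j-1}+v_j$ for $1\le j\le k$, and linear between these points. Then $\omega\ge v_j$ on $J_j$ for $j<k$, and $\int_0^1\omega'^2\le CH$. By (3.7), $|\omega'|\le\frac12$ for $C_1$ large.

Let $U_1,\dots,U_N$ be uniform on $(0,1)$ and put $U_i'=U_i+\omega(U_i)$. The chi-square divergence of the law of $U_i'$ from the uniform law is $\int\omega'^2/(1+\omega')\le CH$. So the two samples are within $C(NH)^{1/2}$ in total variation. If all $U_i$ lie in $(\tau,1-\tau)$, then (3.8) gives $T(Q(U'))\ge T(Q(U))+3\delta$. Hence

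$$P_F[T\ge-\delta]-2N\tau\le P[T(Q(U'))>\delta]\le P_F[T>\delta]+C(NH)^{1/2},$$

which proves the lemma. ∎

If $D(Z+\delta)>\kappa m^{1/2}$ then $\underline\theta\ge-\delta$. Lemmas 1 and 2 and symmetry give the first inequality below, and Lemma 3 gives the second:

$$P_F[\underline\theta<-\delta\text{ or }\overline\theta>\delta]\le\frac{C\kappa m^{2/3}}{nH}\le\frac{C\kappa m^{2/3}N(F,\delta)}{(1-\alpha)^2\,n}.$$

Consequently every monotone $T_n$ with $\underline\theta\le T_n\le\overline\theta$ satisfies

$$b(T_n)\le C\kappa m^{2/3}/\big(\alpha(1-\alpha)^2\big).\tag{3.9}$$

Taking $\kappa=1$ proves part (a).

For part (b) we first show that a bump at a random place in a Gaussian walk helps a monotone function no more than a small smooth drift does. Comparing a local enhancement with a change in a global parameter is an idea of Aizenman and Grimmett [1] in percolation. Here the cost of a local change is unbounded, and we control it by passing rare configurations on to wider scales.

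Let $q=4^L$ with $L\ge1$, and let $x(1),\dots,x(7q)$ be a random walk with standard normal steps. Let $u$ be independent of $x$ and uniform on $\{3q+1,\dots,4q\}$. Let $s_u$ be the path equal to $1$ at $u-1$ and $u$, and to $0$ elsewhere.

**LEMMA 4.** *There is a function $R\ge0$ with $ER(x)=1$ and $ER(x)^2\le1+Cq^{-3}$ such that*

$$E\Psi(x+s_u)\le E[\Psi(x)R(x)]+Cq^{-4}$$

*for every nondecreasing Borel function $\Psi:\mathbb R^{7q}\to[0,1]$.*

PROOF. Fix $u$ at first. Moving outward from step $u$, divide the steps on each side into consecutive groups of sizes $4,4^2,\dots,4^L$. Let $\varphi_k$ be the path whose steps are $(2\cdot4^k)^{-1/2}$ on the $k$th group to the left, the negative of this on the $k$th group to the right, and $0$ elsewhere. It has height $2^{k-1/2}$. It is nonzero at no more than $3\cdot4^k$ points, all in $[q,6q]$. Also

$$\varphi_1\ge s_u,\qquad\varphi_{k+1}\ge2\varphi_k\ge0.\tag{3.10}$$

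For $s\ge0$ put

$$\Delta_k(s)=E[\Psi(x+s\varphi_k)-\Psi(x)],\qquad d_k=E[\Psi(x)\langle\varphi_k\rangle]\ge0.$$

Let $k<L$. Write $x=x^\circ+Y\varphi_k$, where $Y=\langle\varphi_k\rangle$ is standard normal and independent of $x^\circ$. The function $\psi(y)=\Psi(x^\circ+y\varphi_k)$ is nondecreasing. We split $\Delta_k(s)$ according to whether $Y\le y_0$, for a constant $y_0\ge1$ to be chosen.

If $y\le y_0$ and $y\le z\le y+s$, then $\gamma(y)\le e^{sy_0+s^2/2}\gamma(z)$. Hence

$$E[\psi(Y+s)-\psi(Y);\,Y\le y_0]\le se^{sy_0+s^2/2}\,E\!\int\gamma\,d\psi=se^{sy_0+s^2/2}d_k.\tag{3.11}$$

If $y>y_0$ and $|y'|\le1$, then (3.10) gives

$$\psi(y+s)-\psi(y)\le\Psi\big(x^\circ+y'\varphi_k+\tfrac12(y+s+1)\varphi_{k+1}\big)-\Psi(x^\circ+y'\varphi_k).$$

The right side is nonnegative for every real $y'$, and $[-1,1]$ has normal probability more than $\frac12$. Integrating over $y'$, $x^\circ$ and $y$, we obtain

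$$E[\psi(Y+s)-\psi(Y);\,Y>y_0]\le2\int_{y_0}^\infty\Delta_{k+1}\big(\tfrac12(y+s+1)\big)\gamma(y)\,dy.\tag{3.12}$$

Let $\Gamma_k=\sup_{s\ge0}e^{-s^2}\Delta_k(s)\le1$. Choose $y_0$ so large that $2\int_{y_0}^\infty e^{(y+1)^2/3}\gamma(y)\,dy\le4^{-4}$. Since $\frac14(y+s+1)^2\le s^2+\frac13(y+1)^2$, (3.11) and (3.12) give

$$\Gamma_k\le Cd_k+4^{-4}\Gamma_{k+1}.$$

Iterating, we find for fixed $u$ that

$$E\Psi(x+s_u)-E\Psi(x)\le\Delta_1(1)\le C\,E\Big[\Psi(x)\Big\langle\sum_{k<L}4^{-4k}\varphi_k\Big\rangle\Big]+Cq^{-4}.\tag{3.13}$$

Now average over $u$. A given point lies in the support of $\varphi_k$ for at most $3\cdot4^k$ values of $u$. So the average of the path $\sum4^{-4k}\varphi_k$ is at most $1/q$, and it vanishes outside $[q,6q]$.

Let $\chi$ be the path whose first $q$ steps are $(2q)^{-1/2}$, whose last $q$ steps are $-(2q)^{-1/2}$, and whose other steps are $0$. The averaged path is at most $2q^{-3/2}\chi$, and $\zeta=\langle\chi\rangle$ is standard normal. By (2.5) and (3.13), for an absolute constant $C_2$,

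$$E\Psi(x+s_u)\le E\big[\Psi(x)(1+C_2q^{-3/2}\zeta)\big]+Cq^{-4}.$$

Take $R-1$ to be $C_2q^{-3/2}\zeta$ truncated to $[-1,1]$. The truncation changes the expectation by at most $E(C_2q^{-3/2}\zeta)^4\le Cq^{-6}$. ∎

We now construct the distributions for part (b). Fix $\beta>0$ and let $n$ be large. Put

$$\nu=\lfloor\tfrac1{10}\log_2n\rfloor,\qquad\ell_j=2^j\lceil n^{1/10}\rceil\quad(1\le j\le\nu),$$

and let $q$ be the power of $4$ with $\beta\nu^{1/3}\le q<4\beta\nu^{1/3}$.

Choose ranks $0=r_0<r_1<\dots<r_K$, where $K=7q\nu$, so that the cells $[r_{i-1},r_i]$ form $\nu$ consecutive groups of $7q$ cells, those of group $j$ having length $\ell_j$. Then $r_K\le n^{1/4}$.

For $u=(u_1,\dots,u_\nu)\in\{3q+1,\dots,4q\}^\nu$, let $(n+1)t_j$ be the midpoint of the $u_j$th cell of group $j$. Thus

$$3q\ell_j\le(n+1)t_j\le11q\ell_j.\tag{3.14}$$

Put $e_j=\ell_j^{1/2}/(n+1)$. Let $\pi_u$ collapse each of the intervals of length $e_j$ centered at $t_j$ and $1-t_j$ to its center, and leave the rest of $(0,1)$ fixed. Let $F_u$ be the law of $\Phi^{-1}(\pi_u(U))$ for uniform $U$. It is symmetric and has $2\nu$ small atoms.

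**LEMMA 5.** *For all $u$ and $N$, some monotone $T$ based on $N$ observations has $P_{F_u}[T\ne0]\le Cnq/(N\nu)$. Hence, for large $n$,*

$$N(F_u,0)\le C\alpha^{-1}\beta\,n\,\nu^{-2/3}.\tag{3.15}$$

PROOF. Put $z_j=-\Phi^{-1}(t_j)$ and

$$\psi(y)=\sum_jt_j^{-1/2}\big(1\{y\ge z_j\}-1\{y<-z_j\}\big),\qquad T=\sup\Big\{t:\sum_{i=1}^N\psi(X_i-t)>0\Big\}.$$

Then $T$ is monotone. The left limit of $\psi$ at $y$ is $-\psi(-y)$. So $T=0$ when $\sum\psi(Z_i)$ and $\sum\psi(-Z_i)$ are both positive. By (3.14),

$$E\psi(Z_1)=\sum_je_jt_j^{-1/2}\ge c\nu(nq)^{-1/2},\qquad E\psi(Z_1)^2\le3\sum_{j,l}\frac{\min(t_j,t_l)}{(t_jt_l)^{1/2}}\le C\nu.$$

Chebyshev's inequality completes the proof. ∎

The next step is a second moment bound for a mixture, as in the testing theory of Ingster and Suslina [9]. It cannot be applied to the $F_u$ themselves, because ties distinguish them from $\Phi$. We apply it to the dominating law supplied by Lemma 4.

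Call the order statistics of ranks $r_i$ and $n+1-r_i$, $1\le i\le K$, the *knots*. Write $\bar P$ for the average of $P_{F_u}$ over all $u$.

**LEMMA 6.** *Let $T_n$ be monotone and $y$ real. Let $\sigma_n$ be the standard deviation of $P_\Phi[n^{1/2}T_n>y\mid\text{knots}]$. Then*

$$\bar P[n^{1/2}T_n>y]\le P_\Phi[n^{1/2}T_n>y]+\sigma_n\big(e^{C/\beta^3}-1\big)^{1/2}+o(1),$$

*where, for fixed $\beta$, the $o(1)$ is uniform in $T_n$ and $y$.*

PROOF. Let $V\in\mathbb R^{2K}$ be the vector of knots of a uniform sample $U_1,\dots,U_n$. Each remaining order statistic is a convex combination of the two neighboring knots, with $0$ and $1$ used at the ends. The coefficients of these combinations, and the permutation that orders the sample, are independent of $V$.

For any $v\in\mathbb R^{2K}$, truncate its coordinates to $[n^{-2},1-n^{-2}]$ and sort them. Build a sample from these knots with the random coefficients and permutation just described, and apply $\Phi^{-1}$. Let $\Psi(v)$ be the probability that $n^{1/2}T_n>y$ for this sample. Then $\Psi$ is Borel and nondecreasing. With probability $1-o(1)$, $\Psi(V)$ equals the conditional probability in the lemma.

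Form $V^u$ from $V$ as follows. For each $j$, add $(\ell_j/2)^{1/2}/(n+1)\ge e_j/2$ to the two knots that bound the $u_j$th cell of group $j$, and to the two corresponding knots in the upper tail.

A knot bounding a cell of group $j$ has variance at most $14q\ell_j/(n+1)^2$. So, outside an event of probability $CKq/\ell_1=o(1)$, every such knot is within $\ell_j/(8(n+1))$ of its mean, for every $j$. In that case the intervals collapsed by $\pi_u$ lie between the raised knots, and the knots stay in order. The sample built from $V^u$ then exceeds the original by at least $e_j/2$ in the selected cells of group $j$, and is nowhere smaller. It therefore dominates $(\pi_u(U_i))$, and

$$\bar P[n^{1/2}T_n>y]\le E\Psi(V^u)+o(1).\tag{3.16}$$

Center the lower knots and the upper knots at their means, index both by $i$, and multiply by $n+1$. By (2.6) and (2.7), the two sequences may be replaced by independent Gaussian walks with step variance $\ell_j$ in group $j$. The cost in total variation is $O(r_K/n+K\ell_1^{-1/2})=o(1)$.

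Write these walks as $x+x'$ and $x-x'$, where $x$ and $x'$ are independent walks with step variances $\ell_j/2$. Given $x'$, the function $\Psi$ is nondecreasing in $x$. Passing from $V$ to $V^u$ adds $(\ell_j/2)^{1/2}s_{u_j}$ to $x$ within group $j$, for each $j$.

Apply Lemma 4 to the groups one at a time, holding $x'$ and the steps of the other groups fixed. Each application replaces the law of one group by a probability law that does not depend on the other groups. In the Gaussian model we obtain

$$E\Psi(V^u)\le E\Big[\Psi(V)\prod_{j=1}^\nu R_j\Big]+C\nu q^{-4}.$$

The $R_j$ are independent, so their product has mean $1$ and variance at most $(1+Cq^{-3})^\nu-1\le e^{C/\beta^3}-1$. Also $\nu q^{-4}\to0$. The lemma now follows from (3.16) and the Cauchy–Schwarz inequality. ∎

Under $\Phi$, the translation invariant statistic $T_n-\bar X$ is independent of the sample mean $\bar X$. Hence $P_\Phi[n^{1/2}|T_n|<\eta]\le\eta$ for $\eta>0$. Apply Lemma 6 with $y=-\eta$ to $T_n$ and to the monotone estimator $-T_n(-x)$, and add the results. If $\sigma_n'$ denotes the second standard deviation, then

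$$\bar P[n^{1/2}|T_n|<\eta]\le\eta+(\sigma_n+\sigma_n')\big(e^{C/\beta^3}-1\big)^{1/2}+o(1).\tag{3.17}$$

Take $\eta=(1-\alpha)/3$. Since $\sigma_n+\sigma_n'\le1$, we can choose $\beta$, depending only on $\alpha$, so that the second term is at most $\eta$. For large $n$ there is then a $u$ with

$$P_{F_u}\big[|T_n|>\tfrac12\eta n^{-1/2}\big]>\alpha.\tag{3.18}$$

Together with (3.15) this proves part (b). ∎

Two remarks show where the lower bound comes from.

First, it depends on monotonicity. Under every $F_u$, the midpoint of the smallest and largest repeated values in the sample equals $\theta$ with probability tending to one.

Second, it does not depend on atoms. Replace $F_u$ by the convolution of $(1-\varepsilon)F_u+\varepsilon\Phi$ with a smooth symmetric log-concave density on $[-\varepsilon,\varepsilon]$. The new distribution $F$ has a smooth positive density with log-concave tails and finite information, so it satisfies Assumption A of [11]. Use Lemma 5 at level $\alpha/2$ and take $\varepsilon$ small. By (2.1), the bound (3.15) holds for $N(F,\varepsilon)$, and (3.18) holds for $F$. Thus the least price has the same order over the class considered by Sacks.

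## 4. Proof of Theorem 2

Clearly (iii) implies (ii).

Assume (ii). Under $\Phi$, $n^{1/2}T_n$ is the sum of the standard normal variable $n^{1/2}\bar X$ and the independent variable $n^{1/2}(T_n-\bar X)$. Characteristic functions show that the latter tends to $0$ in probability.

Condition on the $r_K$ smallest and the $r_K$ largest observations. Their sum is $O_p(n^{1/4}\log n)$. The other observations form a sample from a truncated normal law with mean $O_p(n^{-3/4}\log n)$, variance $1+o_p(1)$ and third absolute moment $O_p(1)$. By the Berry–Esseen theorem, the conditional law of $n^{1/2}\bar X$ tends to $\Phi$ in probability. Therefore $P_\Phi[n^{1/2}T_n>y\mid\text{knots}]\to1-\Phi(y)$ in probability, and the same holds for $-T_n(-x)$.

So $\sigma_n+\sigma_n'\to0$ in (3.17), and (3.18) now follows for *every* fixed $\beta>0$. By (3.15), $\liminf b(T_n)\nu^{-2/3}\ge c\alpha/\beta$. Letting $\beta\to0$ gives (i).

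To prove that (i) implies (iii), we need a monotone estimator that is efficient throughout the log-concave class. The one below serves to show existence and is not meant for computation.

Let $n\ge9$, $k=\log n$ and $\lambda=n^{-1/3}$. Let $\mathcal C$ be the compact convex set of odd nondecreasing functions $\psi$ whose derivative vanishes outside $[-k,k]$ and is Lipschitz with constant $k$. Its members satisfy $\psi'\le k^2$ and $|\psi|\le k^3$. For each continuous symmetric distribution function $G$, choose $\psi_G\in\mathcal C$ to maximize

$$\Lambda(\psi,G)=\int(2\psi'-\psi^2)\,dG.$$

This is the score matching criterion, which is used over monotone $\psi$ in [7]. Substituting an estimate of $G$ need not give a monotone estimator, so we constrain $G$ from one side only. With $F_n$ the empirical distribution function, let $\tilde T_n$ be the infimum of those $t$ for which some such $G$ satisfies

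$$G(y)\le F_n(y+t)+\lambda\ \text{ for all }y,\qquad\sum_i\psi_G(X_i-t)\le0.\tag{4.1}$$

Both conditions are preserved when $t$ is raised or an observation is lowered. They hold for large $t$, and the first fails at $y=0$ when $t<\min X_i$. So $\tilde T_n$ is finite and monotone.

**LEMMA 7.** *$\{\tilde T_n\}$ is efficient at every symmetric log-concave density $f$ with information $I<\infty$.*

PROOF. Let $\psi_0=-f'/f$, and let $\|\cdot\|$ be the norm of $L_2(F)$. Integration by parts gives $\int\psi'\,dF=\int\psi\psi_0\,dF$ for $\psi\in\mathcal C$. Hence $\Lambda(\psi,F)=I-\|\psi-\psi_0\|^2$, and $\psi_F$ is the projection of $\psi_0$ on $\mathcal C$. Since $\psi_0$ is odd and nondecreasing, truncating and smoothing it shows that $\|\psi_F-\psi_0\|\to0$.

Let $\mathcal G$ be the set of $G$ with $\sup|G-F|\le2\lambda$. The total variation of $2\psi'-\psi^2$ is at most $Ck^6$. So for $G\in\mathcal G$,

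$$\|\psi_G-\psi_F\|^2\le\Lambda(\psi_F,F)-\Lambda(\psi_G,F)\le Ck^6\lambda.\tag{4.2}$$

Write $\mathbb G_nv=n^{-1/2}\sum_i(v(Z_i)-Ev(Z_1))$. Partition the line into $J=\lceil n^{1/6}\rceil$ equal subintervals of $[-k,k]$ and the two remaining half-lines. Let a bar denote conditional expectation given this partition, and let $v=\psi_G-\psi_F$.

By Cauchy–Schwarz, $|\mathbb G_n\bar v|$ is at most $\|v\|$ times the square root of Pearson's statistic for the partition, and that statistic has mean at most $J+1$. Next,

$$v-\bar v=\int_{-k}^kv'(y)(\iota_y-\bar\iota_y)\,dy,\qquad\iota_y=1_{(y,\infty)}.$$

The function $\iota_y-\bar\iota_y$ is bounded by $1$ and vanishes outside the subinterval containing $y$. Hence $E\int_{-k}^k|\mathbb G_n(\iota_y-\bar\iota_y)|\,dy\le2kJ^{-1/2}$. With (4.2) and $|v'|\le k^2$, this gives

$$\sup_{\mathcal G}|\mathbb G_n(\psi_G-\psi_F)|=O_p\big(k^3(\lambda J)^{1/2}+k^3J^{-1/2}\big)=o_p(1).$$

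Also $\mathbb G_n(\psi_F-\psi_0)=o_p(1)$. Since $\psi_G'$ has total variation at most $2k^2$, we have $\int\psi_G'\,dF_n=I+o_p(1)$ uniformly on $\mathcal G$.

Put $\tau_n=(nI)^{-1}\sum\psi_0(Z_i)$ and $t_\pm=\tau_n\pm\varepsilon n^{-1/2}$, with $\varepsilon>0$. Each $\psi_G$ has mean $0$ under $F$, so Taylor's formula yields

$$n^{-1/2}\sum_i\psi_G(Z_i-t_\pm)=\mp\varepsilon I+o_p(1)\qquad\text{uniformly on }\mathcal G.\tag{4.3}$$

Because $f$ is bounded, $\sup_y|F_n(y+t_\pm)-F(y)|\le\lambda$ with probability tending to one. On this event, and when the remainder in (4.3) is smaller than $\varepsilon I$, the choice $G=F$ satisfies (4.1) at $t_+$.

On the same event, any $G$ satisfying the first condition of (4.1) at $t_-$ has $G\le F+2\lambda$. As $G$ and $F$ are both symmetric, it also has $G\ge F-2\lambda$. So $G\in\mathcal G$, and the second condition fails by (4.3).

Thus $P[t_-\le\tilde T_n\le t_+]\to1$ for every $\varepsilon>0$. The central limit theorem for $\tau_n$ proves the lemma. ∎

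Now assume (i). Choose $\kappa=\kappa_n\to\infty$ so that the right side of (3.9) is at most $b_n$ for large $n$. Let $T_n$ be the median of $\underline\theta$, $\tilde T_n$ and $\overline\theta$. It is monotone, and $b(T_n)\le b_n$ for large $n$ by (3.9).

Let $F$ be as in Lemma 7. By (2.4), $P[|D(Z)|>\kappa_nm^{1/2}]\to0$. When the information is finite, the laws of $Z+yn^{-1/2}$ are contiguous to those of $Z$ for each fixed $y$ [8]. So the same limit holds for $D(Z+yn^{-1/2})$. It follows that $n^{1/2}\underline\theta\to-\infty$ and $n^{1/2}\overline\theta\to\infty$ in probability. Hence $P[T_n=\tilde T_n]\to1$, and Lemma 7 gives (iii). ∎
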